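# Strategic Conformal Prediction without Larger Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who are judged by a prediction set will alter their covariates to improve it, and existing conformal methods restore coverage by enlarging the sets. We show when this enlargement can be avoided entirely. For rational individuals with cost $|x'-x|^2/2\lambda$, every Lipschitz model has a unique self-consistent version to deploy, which solves a Hamilton–Jacobi equation. If the model's curvature is at least $-1/(4\lambda)$, every individual receives, after manipulating, exactly the set she would have received had nobody been strategic. All finite-sample conformal guarantees then carry over with no increase in size, in any dimension and for arbitrarily large manipulations. The constant $1/4$ is sharp in two senses. Beyond it, there are models for which even marginal coverage forces longer intervals, and the number of model queries needed to compute the predictor jumps from dimension-free to exponential.

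## 1 Introduction

A lender or employer who acts on a prediction set gives people a reason to change the covariates from which it is computed. In this *strategic* setting (Hardt et al., 2016; Perdomo et al., 2020), ordinary conformal prediction (Vovk et al., 2005) loses its guarantee.

Csillag, Struchiner and Goedert (2025) recover the guarantee by fixing the conformity score and raising the threshold until it absorbs a specified family of alterations. They assume that the alterations do not depend on the calibrated threshold and do not change the outcome. Their sets grow, and in their experiments retraining reduces the growth without removing it. Li et al. (2025) and Mahrous and Di Pietro (2026) let the population react to the deployed model, under a bound on its sensitivity.

These works leave a basic question open: **how much must the sets grow if the whole predictor is designed with the response in mind?**

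We study this question for utility–cost individuals. At each report, our predictor displays the union of the honest sets of everyone who would choose that report. The definition is circular, because the choices depend on what is displayed. Our main contributions are:

1. **A unique solution.** The circular definition has exactly one solution, with no bound on sensitivity. Among predictors that preserve the honest sets, it has the best lower endpoint at every report. A version holds for arbitrary continuous, heterogeneous costs (Theorem 2.1).
2. **No growth, up to a sharp threshold.** If the model's curvature is at least $-\kappa$ and $\lambda\kappa\le 1/4$, manipulation is cancelled exactly (Theorem 2.2). For every larger value of $\lambda\kappa$, there is a model on which no interval predictor matches the non-strategic length (Theorem 2.3).
3. **A computational transition at the same point.** Up to $1/4$, the predictor can be evaluated with a number of gradient queries independent of the dimension. Beyond $1/4$, exponentially many are needed (Propositions 2.1 and 2.2).

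We also treat other smooth costs, alterations that change the outcome, and misspecified costs.

The closest ideas come from signalling theory. Taking the best of all schedules that overpay no type goes back to Riley (1979) and Engers (1987). Separating equilibria are classical in one dimension (Mailath, 1987), and Quinzii and Rochet (1985) obtain them in several dimensions for costs linear in the signal, under a convexity condition. Frankel and Kartik (2019) show that heterogeneous gaming ability destroys information. Heitzig (2026) uses lattice fixed points for a different notion of self-consistent set-valued forecast.

In strategic classification, it is known that a linear rule can be corrected by a shift, while Trachtenberg and Rosenfeld (2025) find curvature obstructions for nonlinear accept/reject rules. To our knowledge, the sharp threshold and the computational transition are new. The tools are classical: Perron's method (Ishii, 1987), discounted optimal control (Bardi and Capuzzo-Dolcetta, 1997) and Hardy's inequality.

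## 2 Framework and Method

Let $C:\mathcal X\to2^{\mathcal Y}$ be a set predictor calibrated on unaltered data, for example by split conformal prediction. We call it the *honest* predictor. We may deploy a different predictor $K$, and an individual who reports $w$ then obtains utility

$$u_K(w)=\inf_{y\in K(w)}v(y).$$

Here $v:\mathcal Y\to(-\infty,\infty]$ takes every real value. This is how a cautious decision maker evaluates a set (Kiyani et al., 2025). There are two main instances.

- **Regression.** With $v(y)=y$, the utility is the lower endpoint of the interval.
- **Published scores, including classification.** Identify a score $s$ with the set $\{(y,t):s(w,y)\le t\}$. Put $v(y,t)=t$ for $y\in\Omega$, and $v=\infty$ otherwise. The utility is then $\inf_{y\in\Omega}s(w,y)$, the fully rational utility of Csillag et al.

An individual has a type $\theta\in\Theta$, true covariates $x(\theta)$ and a cost $c(\theta,w)$. Write $f(\theta)=u_C(x(\theta))$ for her honest utility. For a utility function $g$, her value and best responses are

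$$V_g(\theta)=\max_w\,[g(w)-c(\theta,w)],\qquad \mathrm{BR}_g(\theta)=\operatorname*{arg\,max}_w\,[g(w)-c(\theta,w)].$$

We work in two settings.

- **Quadratic.** Here $\mathcal X=\Theta=\mathbb R^d$, the type is $x$ itself, $c(x,w)=|w-x|^2/2\lambda$, and $f$ is $L$-Lipschitz. We call $\lambda>0$ the *effort*. Squared Mahalanobis costs reduce to this case by a linear change of variables.
- **Compact.** Here $\mathcal X$ and $\Theta$ are compact metric spaces, $c$ is any continuous real function, and $f$ is bounded and lower semicontinuous.

A function $g$ is *admissible* if it is real-valued and upper semicontinuous and, in the quadratic setting, $|g|$ grows at most linearly. Best responses to admissible functions exist.

A predictor $K$ with admissible utility *preserves* $C$ if every type has a best response $w$ with $K(w)\supseteq C(x(\theta))$. In the quadratic setting, it is *self-consistent* if

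$$K(w)=\bigcup\{C(x):w\in \mathrm{BR}_{u_K}(x)\}\qquad\text{for every }w. \tag{1}$$

The two inclusions in (1) suggest two properties of an admissible $g$:

- $g$ is **safe** if every $\theta$ has some $w\in\mathrm{BR}_g(\theta)$ with $g(w)\le f(\theta)$.
- $g$ is **tight** if every $w$ lies in $\mathrm{BR}_g(\theta)$ for some $\theta$ with $f(\theta)\le g(w)$.

**Theorem 2.1.** *In either setting:*

1. *Exactly one admissible function $G$ is both safe and tight. It is continuous, and every safe $g$ satisfies $g\le G$.*
2. *There is a predictor $C^\star$ with utility $G$ such that $C^\star(w)\supseteq C(x(\theta))$ whenever $w$ is a cheapest best response of $\theta$. Every $K$ that preserves $C$ has $u_K\le G$.*
3. *In the quadratic setting, we may take $C^\star(w)=\bigcup\{C(x):w\in\mathrm{BR}_G(x)\}$, and this is the only self-consistent predictor. The function $G$ is $L$-Lipschitz, $G-|\cdot|^2/2\lambda$ is concave, and $G$ is a viscosity solution of*

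$$G(w)=f\bigl(w-\lambda\nabla G(w)\bigr). \tag{2}$$

Let $\mathcal D$ consist of all best-response maps to the *deployed* predictor $C^\star$, with ties broken toward lower cost in the compact setting. For every calibration sample,

$$\{Y\in C(X)\}\subseteq\{\forall\Delta\in\mathcal D,\ Y\in C^\star(\Delta(X))\}. \tag{3}$$

Thus $C^\star$ inherits every coverage guarantee of $C$: marginal, training-conditional, label-conditional, or conditional on the true group. The alterations may depend on the calibrated threshold.

In general, (1) merges the sets of several individuals. Our main result gives a condition under which no merging occurs. Call $f$ *$\kappa$-semiconvex* if $f+\kappa|\cdot|^2/2$ is convex. For smooth $f$ this means $\nabla^2f\succeq-\kappa I$.

**Theorem 2.2.** *In the quadratic setting, suppose that $f$ is $\kappa$-semiconvex and $\lambda\kappa\le1/4$. Then every $x$ has a unique best response $\Delta(x)$ to $C^\star$, and*

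$$C^\star(\Delta(x))=C(x)\qquad\text{for every }x\in\mathbb R^d .$$

*Moreover $G$ is $C^1$, and $\Delta$ is a homeomorphism of $\mathbb R^d$ with inverse $\xi(w)=w-\lambda\nabla G(w)$.*

The condition does not limit the dimension, the size of $L$, or positive curvature. A convex Lipschitz model qualifies at every effort level. Individuals still manipulate, by as much as $\lambda L$, but the predictor undoes what they do.

No method can improve on the best non-strategic trade-off between coverage and size, since $x\mapsto K(\Delta(x))$ is itself a non-strategic predictor. Theorem 2.2 attains that trade-off whenever the best honest predictor satisfies its hypothesis.

The theorem also applies to point prediction. Taking $C(x)=\{\mathbb E[Y\mid X=x]\}$ gives a predictor that attains the unaltered Bayes risk under manipulation and is a fixed point of retraining.

The threshold cannot be raised, even if we ask only for marginal coverage and allow every interval predictor.

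**Theorem 2.3.** *Let $d=1$ and $v(y)=y$. Let $\mu(x)=-\kappa x^2/2$ on $[-1,1]$, continued along its tangents. Let $X$ be uniform on $[-1,1]$ and $Y=\mu(X)+Z$, with $Z$ an independent standard normal. Let $z$ be the $(1-\alpha/2)$-quantile of $Z$, where $\alpha\in(0,1)$.*

1. *If $\lambda\kappa\le1/4$, some interval predictor has coverage $1-\alpha$ and length $2z$ after best responses.*
2. *If $\lambda\kappa>1/4$, there is $\delta>0$ such that, for every interval predictor $K$ and best-response map $\Delta$,*

$$\mathbb P[Y\in K(\Delta(X))]\ge1-\alpha\quad\Longrightarrow\quad\mathbb E\,\mathrm{leb}\bigl(K(\Delta(X))\bigr)\ge2z+\delta.$$

*The pair $(K,\Delta)$ may depend on any data independent of $(X,Y)$.*

### 2.1 Construction of the predictor

#### 2.1.1 As a convex problem over paths

Let $\mathcal H$ be the Hilbert space of locally absolutely continuous paths $\gamma:[0,\infty)\to\mathbb R^d$ with

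$$\|\gamma\|^2=|\gamma(0)|^2+\int_0^\infty e^{-t}|\dot\gamma(t)|^2\,dt<\infty .$$

We identify a point with the corresponding constant path.

**Proposition 2.1.** *Under the assumptions of Theorem 2.2,*

$$G(w)=\min_{\gamma\in\mathcal H}\left\{\int_0^\infty e^{-t}f(\gamma(t))\,dt+\frac{\|\gamma-w\|^2}{2\lambda}\right\}. \tag{4}$$

*This problem is convex, and every minimizer starts at $\xi(w)$. With $N$ subgradient queries to $f$, a randomized algorithm returns $\hat\xi$ satisfying*

$$\mathbb E|\hat\xi-\xi(w)|^2\le12\lambda^2L^2\sqrt{(3+\log N)/N}.$$

The method is therefore to calibrate $C$ as usual, solve (4) for each incoming report, and display $C(\gamma(0))$. No alterations need to be simulated on the calibration data.

#### 2.1.2 Beyond the threshold

**Proposition 2.2.** *Suppose $\lambda\kappa>1/4$. There are $L,\delta,\beta>0$, independent of $d$, with the following property. Any randomized algorithm that estimates $G(0)$ with error below $\delta$ and probability at least $2/3$, for every $L$-Lipschitz $\kappa$-semiconvex $f$, needs at least $e^{\beta^2d/2}/3$ value and subgradient queries.*

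On small spaces, a monotone iteration is available for any cost.

**Proposition 2.3.** *In the compact setting, let $g_0\equiv+\infty$ and*

$$g_{k+1}(w)=\inf_\theta\max_z\,\bigl[\min\{g_k(z),f(\theta)\}+c(\theta,w)-c(\theta,z)\bigr].$$

*Then $g_k$ decreases uniformly to $G$.*

### 2.2 Extensions of the method

Exact cancellation is not special to quadratic costs.

**Proposition 2.4.** *Let $c(x,w)=\psi(w-x)/\lambda$ on $\mathbb R^d$, where $\psi$ is differentiable, strongly convex and minimized at $0$. Suppose that $f$ and $(\nabla\psi)^{-1}$ are $C^2$ with bounded first and second derivatives. For all sufficiently small $\lambda>0$, some predictor $K$ has unique best responses and satisfies $K(\Delta(x))=C(x)$ for every $x$.*

We can also let alterations change the outcome. In regression, suppose that moving from $x$ to $w$ changes $Y$ to $Y+\tau(w)-\tau(x)$, for a known continuous $\tau$. Write $K=\tau+\hat K$. Coverage then means $Y-\tau(x)\in\hat K(w)$, and the individual responds to $\hat K$ with net cost $c(\theta,w)-\tau(w)$. In the compact setting, with $x(\cdot)$ continuous, Theorem 2.1 applies to $C-\tau$ and this net cost.

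In the quadratic setting with $\tau(w)=b\cdot w$, the net cost is $|w-\lambda b-x|^2/2\lambda$ plus a function of $x$. After translating reports by $\lambda b$, Theorem 2.2 applies with the same threshold. Each individual receives her honest set shifted by her true improvement.

### 2.3 Additional guarantees under modeling assumptions

Here $C(x)=[\mu(x)-t,\mu(x)+t]$, where $\mu$ is $L$-Lipschitz and $\kappa$-semiconvex and $\lambda\kappa\le1/4$. Adding a constant to $f$ adds it to $G$. Hence $\xi$ does not depend on $t$, and $C^\star$ is centered at $\mu^\star=\mu\circ\xi$.

#### 2.3.1 Under misspecified costs or incomplete search

**Proposition 2.5.** *Suppose that an individual with covariates $x$ reports $w$, and one of the following holds:*

1. *$w-x=A\nabla\mu^\star(w)$ for a matrix $A$ with $\|A-\lambda I\|\le\rho$. This includes best responses under the cost $\frac12(w-x)^\top A^{-1}(w-x)$.*
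2. *$w$ comes within $r$ of maximizing $\mu^\star-|\cdot-x|^2/2\lambda$.*

*Then $C(x)\subseteq[\mu^\star(w)-t-\eta,\ \mu^\star(w)+t+\eta]$, where $\eta=\max\{\rho L^2,\,2L\sqrt{\lambda r}\}$.*

Widening by a constant does not change incentives. So (3) holds for the widened intervals, simultaneously over all these alterations. The extra width depends on the *uncertainty* $\rho$ about costs and on the optimization error $r$, and it vanishes with them.

#### 2.3.2 Tightness over a full range of efforts

Csillag et al. recommend protecting against every effort in $[0,\lambda]$, where $0$ means no alteration. Some growth is then unavoidable. For convex models we can identify it exactly.

**Proposition 2.6.** *Let $\mu$ be convex and $K(w)=[G(w),\mu(w)+t]$. Then $K(w)\supseteq C(x)$ for every best response $w$ of $x$ at every effort in $[0,\lambda]$. Every closed-interval predictor with admissible utility and this property contains $K(w)$ at every $w$.*

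## 3 Examples

Both examples are one-dimensional, and safety and tightness can be checked directly.

**An unbounded saving.** Let $\mu(x)=\max(x,0)$ and $|Y-\mu(X)|\le\sigma$. Let $X$ put half its mass below $-\lambda$ and half above $0$, and let $\alpha<1/2$.

If we deploy $\mu(w)+[a,b]$, the first half of the population stays put and the second half gains $\lambda$. Coverage $1-\alpha$ therefore requires $b-a\ge\lambda-2\sigma$, however the interval is recentered. In contrast, equation (2) gives

$$\mu^\star(w)=\begin{cases}0,&w\le0,\\ w-\lambda+\lambda e^{-w/\lambda},&w>0.\end{cases}$$

With at least $1/\alpha$ calibration points, our intervals have length at most $2\sigma$. The ratio of the two lengths is unbounded as $\sigma\to0$.

**Merging at a peak.** Let $\mu(x)=-|x|$, which is not semiconvex. Then $G(w)=-|w|-\lambda-t$. Individuals with $|x|\le\lambda$ all report $0$ and receive $[-\lambda-t,t]$. Everyone else receives exactly her honest interval.

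## 4 Conclusion

Rational manipulation need not make prediction sets larger. Under a known quadratic cost, it can be cancelled exactly and efficiently whenever $\lambda\kappa\le1/4$. Both conclusions fail for some models at every larger value.

The results need a model of costs, and exact cancellation needs that cost to be common to the population. Theorem 2.2 does not cover discontinuous accept/reject utilities. Above the threshold, Theorem 2.1 is optimal report by report among predictors that preserve $C$. We have not determined the smallest average size there when only marginal coverage is required.

## Appendix A: Proofs

### A.1 The self-consistent predictor

In the quadratic setting, $w\in\mathrm{BR}_g(x)$ implies $|w-x|^2/2\lambda\le g(w)-g(x)$. For each admissible $g$, there is therefore a constant $B$ such that

$$w\in\mathrm{BR}_g(x)\quad\Longrightarrow\quad|x|\le B(1+|w|). \tag{5}$$

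**Lemma A.1.** *In the quadratic setting, let $g$ be safe. Then $g\le f$. If $0<\lambda'\le\lambda$ and $w$ maximizes $g-|\cdot-x|^2/2\lambda'$, then $g(w)\le f(x)$.*

*Proof.* Choose $z\in\mathrm{BR}_g(x)$ with $g(z)\le f(x)$. Then $g(x)\le V_g(x)\le g(z)\le f(x)$.

Suppose $\lambda'<\lambda$. Adding the optimality inequalities for $w$ and $z$ gives $|w-x|\le|z-x|$. Optimality of $z$ then gives $g(w)\le g(z)\le f(x)$.

Suppose $\lambda'=\lambda$. For $s\in(0,1)$, put $x_s=w+s(x-w)$. Then

$$\frac{|\cdot-x_s|^2}{2s\lambda}=\frac{|\cdot-x|^2}{2\lambda}+\Bigl(\frac1s-1\Bigr)\frac{|\cdot-w|^2}{2\lambda}+\text{constant}.$$

So $w$ is a best response of $x_s$ at effort $s\lambda$, and $g(w)\le f(x_s)$. Let $s\to1$. ∎

**Lemma A.2 (Comparison).** *In either setting, if $g_1$ is safe and $g_2$ is tight, then $g_1\le g_2$.*

*Proof.* Tightness gives $g_2(w)=\min_\theta[V_{g_2}(\theta)+c(\theta,w)]$. Hence $g_2$ is continuous. In the compact setting this follows from uniform continuity of $c$, and in the quadratic setting from concavity of $g_2-|\cdot|^2/2\lambda$.

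*Compact setting.* The function $g_1-g_2$ attains its maximum $m$ on a compact set $M$. Choose $w\in M$ minimizing $g_2$, and choose $\theta$ with $w\in\mathrm{BR}_{g_2}(\theta)$ and $f(\theta)\le g_2(w)$. For every $z$,

$$g_1(z)-c(\theta,z)\le m+g_2(z)-c(\theta,z)\le m+V_{g_2}(\theta),$$

with equality throughout at $z=w$. Thus $\mathrm{BR}_{g_1}(\theta)\subseteq M$. Take $z\in\mathrm{BR}_{g_1}(\theta)$ with $g_1(z)\le f(\theta)$. Then

$$m+g_2(w)\le m+g_2(z)=g_1(z)\le f(\theta)\le g_2(w),$$

so $m\le0$.

*Quadratic setting.* For $\epsilon>0$, let $w$ maximize $g_1-g_2-\epsilon|\cdot|^2/2$. Choose $x$ with $w\in\mathrm{BR}_{g_2}(x)$ and $f(x)\le g_2(w)$. Then $w$ maximizes $g_1-|\cdot-x|^2/2\lambda-\epsilon|\cdot|^2/2$. Completing the square, $w$ is a best response to $g_1$ of the individual $x/(1+\lambda\epsilon)$ at effort $\lambda/(1+\lambda\epsilon)$. Lemma A.1 gives

$$g_1(w)\le f(x)+L\lambda\epsilon|x|\le g_2(w)+L\lambda\epsilon|x|.$$

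By (5) for $g_2$, every $z$ satisfies

$$g_1(z)-g_2(z)-\tfrac\epsilon2|z|^2\le\epsilon\bigl[L\lambda B(1+|w|)-\tfrac12|w|^2\bigr]\le\epsilon B',$$

where $B'$ does not depend on $\epsilon$. Let $\epsilon\to0$. ∎

**Proof of Theorem 2.1.**

*Construction.* Safe functions exist. In the compact setting, take the constant $\inf f$. In the quadratic setting, take $f-\lambda L^2$, since a best response to an $L$-Lipschitz utility moves by at most $\lambda L$.

Every safe $g$ has $V_g(\theta)\le f(\theta)-\min_wc(\theta,w)$. So we may define

$$V=\sup_{g\text{ safe}}V_g,\qquad G(w)=\inf_\theta\,[V(\theta)+c(\theta,w)].$$

In the compact setting, both functions are continuous by uniform continuity of $c$. In the quadratic setting, $g(\cdot+a)-L|a|$ is safe whenever $g$ is. Thus $V$ is $L$-Lipschitz, and so is $G$. By construction, $g\le G$ for every safe $g$.

*$G$ is safe.* Fix $\theta$. Choose safe $g_k$ with $V_{g_k}(\theta)\to V(\theta)$, and $w_k\in\mathrm{BR}_{g_k}(\theta)$ with $g_k(w_k)\le f(\theta)$. The costs $c(\theta,w_k)\le f(\theta)-V_{g_k}(\theta)$ are bounded above, so $w_k\to w$ along a subsequence. Then

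$$V(\theta)+c(\theta,w)=\lim g_k(w_k)\le\min\{G(w),f(\theta)\}.$$

Since $G\le V(\theta)+c(\theta,\cdot)$ everywhere, we obtain $V_G(\theta)=V(\theta)$, $w\in\mathrm{BR}_G(\theta)$ and $G(w)\le f(\theta)$.

*$G$ is tight.* Fix $w_0$. The function

$$\theta\mapsto\max\{V(\theta)+c(\theta,w_0),\,f(\theta)\}-G(w_0)$$

is nonnegative and lower semicontinuous, and it is coercive in the quadratic setting. It therefore attains its minimum $\epsilon$. If $\epsilon=0$, the minimizer shows tightness at $w_0$.

Suppose $\epsilon>0$. Raise $G$ by $\epsilon/2$ at the single point $w_0$, obtaining an admissible $g$. If $w_0\in\mathrm{BR}_g(\theta)$, then $V(\theta)+c(\theta,w_0)\le G(w_0)+\epsilon/2$, which forces $f(\theta)\ge G(w_0)+\epsilon>g(w_0)$. If $w_0\notin\mathrm{BR}_g(\theta)$, the best responses of $\theta$ and their utilities are unchanged. Hence $g$ is safe, contradicting $g\le G$.

Lemma A.2 gives uniqueness, completing part 1.

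*Part 2.* On $\mathrm{BR}_G(\theta)$ we have $G=V(\theta)+c(\theta,\cdot)$. So every cheapest best response satisfies $G(w)\le f(\theta)$. Let $C^\star(w)$ consist of one label with $v(y)=G(w)$, together with all sets $C(x(\theta))$ for which $w$ is a cheapest best response of $\theta$. Its utility is $G$. If $K$ preserves $C$, then $u_K$ is safe, so $u_K\le G$.

*Part 3.* Lemma A.1 and tightness give

$$G(w)=\min\{f(x):w\in\mathrm{BR}_G(x)\}. \tag{6}$$

Thus the stated union has utility $G$ and satisfies (1).

Conversely, let $K$ be self-consistent. Then $u_K(w)$ is the infimum of $f$ over $\{x:w\in\mathrm{BR}_{u_K}(x)\}$. This set is closed, is nonempty because $u_K(w)$ is finite, and is bounded by (5). The infimum is attained, so $u_K$ is safe and tight. Hence $u_K=G$ and $K=C^\star$.

The function $G-|\cdot|^2/2\lambda$ is an infimum of affine functions, so it is concave. If a $C^1$ function with gradient $p$ touches $G$ from above at $w$, concavity gives $w\in\mathrm{BR}_G(w-\lambda p)$. By (6), $G(w)\le f(w-\lambda p)$.

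If instead it touches from below, take a minimizer $x$ in (6). The paraboloid $V(x)+c(x,\cdot)$ touches $G$ from above at $w$, so $p=(w-x)/\lambda$ and $G(w)=f(w-\lambda p)$. This proves both viscosity inequalities. ∎

**Proof of Proposition 2.3.** Write the iteration as $g_{k+1}=\mathcal Bg_k$. The operator $\mathcal B$ is monotone and nonexpansive in the supremum norm. For continuous $g$, the inequality $g\le\mathcal Bg$ says that

$$V_g(\theta)\le\max_z\,[\min\{g(z),f(\theta)\}-c(\theta,z)]\qquad\text{for every }\theta.$$

This holds exactly when $g$ is safe. By induction, $G\le g_{k+1}\le g_k$. The functions $g_k$ with $k\ge1$ are finite and equicontinuous, so they converge uniformly to a fixed point $g\ge G$. That fixed point is safe, so $g=G$. ∎

### A.2 Up to the threshold

Multiplying utilities and costs by $\lambda$ reduces to $\lambda=1$, with $L$ and $\kappa$ replaced by $\lambda L$ and $\lambda\kappa$. We use this normalization throughout this subsection. Define

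$$J(\gamma)=\int_0^\infty e^{-t}\bigl(f(\gamma)+\tfrac12|\dot\gamma|^2\bigr)\,dt .$$

The constant $1/4$ comes from the following form of Hardy's inequality.

**Lemma A.3.** *Every $\gamma\in\mathcal H$ satisfies $\int_0^\infty e^{-t}|\gamma|^2dt\le4\|\gamma\|^2$ and*

$$J(\gamma)+\tfrac14|\gamma(0)|^2=\int_0^\infty e^{-t}\Bigl(f(\gamma)+\tfrac18|\gamma|^2+\tfrac12\bigl|\dot\gamma-\tfrac12\gamma\bigr|^2\Bigr)dt. \tag{7}$$

*Proof.* For eventually constant paths, integration by parts gives $\int e^{-t}\gamma\cdot\dot\gamma=\frac12\int e^{-t}|\gamma|^2-\frac12|\gamma(0)|^2$. Therefore

$$\int e^{-t}|\dot\gamma|^2+\tfrac12|\gamma(0)|^2=\int e^{-t}\Bigl(\bigl|\dot\gamma-\tfrac12\gamma\bigr|^2+\tfrac14|\gamma|^2\Bigr).$$

This proves both claims for such paths. The inequality extends to $\mathcal H$ by stopping a path at time $S$ and applying Fatou's lemma as $S\to\infty$. The identity then extends by density. ∎

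**Proof of Theorem 2.2.** Let

$$W(x)=\inf\{J(\gamma):\gamma\in\mathcal H,\ \gamma(0)=x\}.$$

Lemma A.3 gives $J(\gamma)\ge f(x)-2L\|\gamma-x\|+\frac12\|\gamma-x\|^2$, so $W$ is finite. Translating paths shows that $W$ is $L$-Lipschitz.

Since $\kappa\le1/4$, the right side of (7) is convex in $\gamma$. Partial minimization shows that $W+|\cdot|^2/4$ is convex. Thus, for each $x$, the set $P(x)$ of vectors $p$ satisfying

$$W(z)\ge W(x)+p\cdot(z-x)-\tfrac14|z-x|^2\qquad\text{for all }z \tag{8}$$

is nonempty and convex. We claim that

$$W(x)+\tfrac12|p|^2=f(x)\qquad\text{for every }p\in P(x). \tag{9}$$

For one inequality, start at $x+hp$, travel to $x$ at velocity $-p$, and then continue with an arbitrarily good path from $x$. As $h\downarrow0$, this gives

$$W(x+hp)\le h\bigl(f(x)+\tfrac12|p|^2\bigr)+(1-h)W(x)+O(h^2).$$

By (8), the left side is at least $W(x)+h|p|^2-O(h^2)$. Hence $W(x)+\frac12|p|^2\le f(x)$.

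For the other inequality, take a path from $x$ with $J(\gamma)\le W(x)+h^2$, and put $a=(h^{-1}\int_0^h|\dot\gamma|^2)^{1/2}$. Then $|\gamma(t)-x|\le ha$ for $t\le h$. Splitting $J$ at time $h$ and applying (8) at $\gamma(h)$ gives

$$W(x)+h^2\ge(1-e^{-h})f(x)-Lh^2a+e^{-h}\Bigl[\tfrac12ha^2+W(x)-ha|p|-\tfrac14h^2a^2\Bigr].$$

For small $h$, the terms involving $a$ form a convex quadratic with minimum $-h(\frac12|p|^2+O(h))$. Rearranging, dividing by $h$ and letting $h\to0$ gives $W(x)\ge f(x)-\frac12|p|^2$. This proves (9).

By (9), the convex set $P(x)$ lies on a sphere, so it is a single point. The convex function $W+|\cdot|^2/4$ is therefore differentiable everywhere, and hence $C^1$. Also $W+\frac12|\nabla W|^2=f$.

Put $\Delta(x)=x+\nabla W(x)$. This is the gradient of the $\frac12$-strongly convex $C^1$ function $W+|\cdot|^2/2$, so it is a homeomorphism of $\mathbb R^d$. Let $\xi=\Delta^{-1}$ and

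$$g(w)=\min_x\,\bigl[W(x)+\tfrac12|w-x|^2\bigr].$$

The function $g$ is $L$-Lipschitz. The minimizer is $\xi(w)$, and strong convexity gives

$$W(x)+\tfrac12|w-x|^2\ge g(w)+\tfrac14|x-\xi(w)|^2. \tag{10}$$

Thus $g(w)-\frac12|w-x|^2\le W(x)$, with equality exactly when $w=\Delta(x)$. In other words, $V_g=W$ and $\mathrm{BR}_g(x)=\{\Delta(x)\}$. Moreover,

$$g(\Delta(x))=W(x)+\tfrac12|\nabla W(x)|^2=f(x).$$

So $g$ is safe and tight, and $g=G$. The union defining $C^\star(w)$ has the single term $C(\xi(w))$.

Finally, the supergradients of the concave function $G-|\cdot|^2/2$ at $w$ are the vectors $-x$ with $w\in\mathrm{BR}_G(x)$. There is only one, so $G$ is $C^1$ and $\nabla G(w)=w-\xi(w)$. ∎

**Proof of Proposition 2.1.** The objective in (4) is $\Phi(\gamma)=J(\gamma)+\frac12|\gamma(0)-w|^2$. It is convex by (7), and (10) gives

$$\Phi(\gamma)\ge G(w)+\tfrac14|\gamma(0)-\xi(w)|^2. \tag{11}$$

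The field $\nabla W$ is bounded and continuous. So $\dot\gamma=-\nabla W(\gamma)$ has a global solution $\gamma^*$ starting at $\xi(w)$, with speed at most $L$. By (9),

$$-\frac d{dt}\bigl[e^{-t}W(\gamma^*)\bigr]=e^{-t}\bigl(f(\gamma^*)+\tfrac12|\dot\gamma^*|^2\bigr).$$

Integrating gives $J(\gamma^*)=W(\xi(w))$, so $\Phi(\gamma^*)=G(w)$. Together with (11), this proves (4) and the claim about minimizers.

For the algorithm, let $S=\log N$. Restrict to paths that are constant after time $S$ and satisfy $\|\gamma-w\|\le R=\sqrt2L$. Stopping $\gamma^*$ at time $S$ gives such a path, and raises $\Phi$ by at most $L^2\int_S^\infty e^{-t}(t-S)\,dt=L^2/N$.

Let $k_t(s)=e^{\min(s,t)}$. For $a\in\mathbb R^d$, we have $\langle\gamma,k_ta\rangle=\gamma(t)\cdot a$ and $\|k_ta\|^2=e^t|a|^2$. Let $T$ be the minimum of $S$ and a standard exponential variable, so that $\mathbb Ee^T=1+S$. With $f'$ a measurable choice of subgradient of the semiconvex function $f$, put

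$$\zeta=\gamma-w+k_Tf'(\gamma(T)).$$

Computing $\zeta$ takes one query. For any path $\nu$ that is constant after $S$, semiconvexity and Lemma A.3 give

$$\Phi(\gamma+\nu)-\Phi(\gamma)-\langle\mathbb E\zeta,\nu\rangle\ge\tfrac12\|\nu\|^2-\tfrac18\int_0^\infty e^{-t}|\nu|^2dt\ge0.$$

So $\zeta$ is an unbiased subgradient, with $\mathbb E\|\zeta\|^2\le M^2=L^2(6+2S)$.

We use the standard bound for projected stochastic subgradient descent on a ball of radius $R$. Started at the center, with step $R/(M\sqrt N)$, its averaged iterate $\bar\gamma$ has expected suboptimality at most $RM/\sqrt N$ (Nemirovski et al., 2009; the proof uses only the inner product). Each iterate is $w$ plus at most $N$ terms $k_ta$, so it has a finite description. We obtain

$$\mathbb E\Phi(\bar\gamma)-G(w)\le3L^2\sqrt{(3+\log N)/N}.$$

Take $\hat\xi=\bar\gamma(0)$, apply (11), and restore $\lambda$. ∎

### A.3 Beyond the threshold

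**Proof of Theorem 2.3.** Part 1 is Theorem 2.2 applied to $C=[\mu-z,\mu+z]$.

For part 2, let $\phi$ be the standard normal density. For an interval $I$, define

$$e(I)=\int_{I\triangle[-z,z]}\bigl|1-\phi(s)/\phi(z)\bigr|\,ds .$$

Since $1-\phi/\phi(z)$ is negative exactly on $(-z,z)$,

$$\mathrm{leb}(I)=2z+\frac{\mathbb P[Z\in I]-(1-\alpha)}{\phi(z)}+e(I).$$

It suffices to show that $\mathbb E\,e(K(\Delta(X))-\mu(X))$ is bounded below by some $\delta>0$ over all deterministic pairs $(K,\Delta)$. The random case then follows by averaging.

Suppose instead that this expectation tends to zero along a sequence $(K_k,\Delta_k)$. Note that $e(I_k)\to0$ implies $\inf I_k\to-z$. Put $a=\lambda\kappa>1/4$. Along a subsequence, on a set $E\subset(-1,1)$ of full measure,

$$h_k(x):=\lambda\bigl(\inf K_k(\Delta_k(x))+z\bigr)\longrightarrow-ax^2/2.$$

For large $k$, one individual has a best response of finite utility, and hence all individuals do. Optimality gives

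$$h_k(x)-\tfrac12(\Delta_k(x)-x)^2\ge h_k(x')-\tfrac12(\Delta_k(x')-x)^2. \tag{12}$$

Adding (12) to the same inequality with $x$ and $x'$ exchanged shows that $\Delta_k$ is nondecreasing. By Helly's selection theorem, a subsequence converges pointwise to a nondecreasing function $w$ with values in $[-\infty,\infty]$.

We first bound $w$. Let $x<x'$.

- If $h_k(x')<h_k(x)$, optimality for $x'$ makes $\Delta_k(x')$ strictly closer to $x'$ than $\Delta_k(x)$ is. Monotonicity then forces $\Delta_k(x)<x'$.
- If $h_k(x')>h_k(x)$, the symmetric argument gives $\Delta_k(x')>x$.

For large $k$, the first case applies to any pair of positive points of $E$, and the second to any pair of negative points. Taking limits and using monotonicity gives $0\le w(x)\le x$ on $E_+=E\cap(0,1)$.

On $E_+$, put $q(x)=x-w(x)\in[0,x]$ and $Q(x)=\frac12(ax^2+q(x)^2)$. The limit of (12) reads

$$Q(x)\le Q(x')+q(x')(x-x')+\tfrac12(x-x')^2 .$$

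So $Q$ extends to a Lipschitz function on $(0,1)$, with $Q'=q$ almost everywhere. By the inequality of arithmetic and geometric means, $Q\ge\sqrt a\,xQ'$ almost everywhere. Hence $x^{-1/\sqrt a}Q(x)$ is nonincreasing.

But $Q(x)\le(a+1)x^2/2$ and $1/\sqrt a<2$, so this function tends to zero as $x\downarrow0$. It follows that $Q\le0$, contradicting $Q\ge ax^2/2$. ∎

**Proof of Proposition 2.2.** Normalize to $\lambda=1$. We hide a direction, in the manner of Nemirovski and Yudin (1983).

First we show that, for any Lipschitz $f$ and any bounded Lipschitz path $\gamma$,

$$G(\gamma(0))\le V_G(\gamma(0))\le J(\gamma). \tag{13}$$

Let $U(t)=V_G(\gamma(t))$. At a time when $U$ and $\gamma$ are differentiable, take $w\in\mathrm{BR}_G(\gamma(t))$ and put $p=w-\gamma(t)$. The function $G(w)-\frac12|w-\cdot|^2$ touches $V_G$ from below at $\gamma(t)$, so $U'=p\cdot\dot\gamma$. By (6), $U+\frac12|p|^2\le f(\gamma)$. Hence $U-U'\le f(\gamma)+\frac12|\dot\gamma|^2$. Multiplying by $e^{-t}$ and integrating proves (13).

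Choose $\beta\in(0,1)$ so that $a=\kappa(1-\beta)^2/(1+\beta)^2$ exceeds $1/4$. For a unit vector $n$, define

$$H(r)=\frac{\kappa}{(1+\beta)^2}\int_0^r\min\{s_+,1\}\,ds,\qquad f_n(x)=-H(n\cdot x-\beta|x|).$$

The inner function is concave and $(1+\beta)$-Lipschitz. The function $H$ is nondecreasing, and $H'$ is $\kappa/(1+\beta)^2$-Lipschitz. Combining the quadratic upper bound for $H$ with a supergradient of the inner function shows that $f_n$ is $\kappa$-semiconvex. It is also $\kappa$-Lipschitz, and $f_n(rn)=-ar^2/2$ for $r\in[0,1]$.

Let $\omega=\frac12\sqrt{a-1/4}$ and $\epsilon=e^{-\pi/(2\omega)}$. Take $\gamma(t)=\epsilon e^{t/2}\sin(\omega t)\,n$ for $t\le\pi/\omega$, and $\gamma=0$ afterwards. Then $|\gamma|\le1$, and (7) gives

$$J(\gamma)=\frac{\epsilon^2}2\int_0^{\pi/\omega}\bigl(\omega^2\cos^2\omega t-4\omega^2\sin^2\omega t\bigr)\,dt=-\frac{3\pi\omega\epsilon^2}4=:-2\delta.$$

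So $G(0)\le-2\delta$ for every $f_n$, whereas $G\equiv0$ for $f\equiv0$.

Draw $n$ uniformly from the sphere. A query at $x$ distinguishes $f_n$ from $0$ only if $x\ne0$ and $n\cdot x\ge\beta|x|$. This spherical cap has probability at most $e^{-\beta^2d/2}$ (Ball, 1997).

Run an $N$-query algorithm on both functions with the same random bits. The two runs differ with probability at most $Ne^{-\beta^2d/2}$. Correctness requires them to differ with probability at least $1/3$. ∎

### A.4 Extensions and additional guarantees

**Proof of Proposition 2.4.** Let $\chi=(\nabla\psi)^{-1}$ and $F(w,p)=f(w-\chi(\lambda p))$. Let $|\nabla f|\le L$ and $\|\nabla^2f\|\le\kappa$. Let $M$ bound the first two derivatives of $\chi$, and let $\psi$ be $\sigma$-strongly convex. Put $m=\kappa+1$, and take $\lambda$ so small that

$$\kappa(1+\lambda mM)^2+L\lambda^2m^2M\le m,\qquad\lambda m<\sigma .$$

By the chain rule, $z\mapsto F(z,q\pm mz)$ then has Hessian norm at most $m$, for every $q$.

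We use the following standard result (Crandall and Lions, 1983; Ishii, 1987). If $H$ is Lipschitz on $\mathbb R^d\times\mathbb R^d$ and $H(\cdot,0)$ is bounded, then $r+H(w,\nabla r)=0$ has a bounded, uniformly continuous viscosity solution. Within that class, subsolutions lie below supersolutions.

Apply it to $H(w,p)=f(w)-F(w,\nabla f(w)+p)$. Then $g=f+r$ solves $g=F(w,\nabla g)$. Each $g(\cdot+a)-L|a|$ is a subsolution, so comparison shows that $g$ is $L$-Lipschitz.

For regularity we use the envelope method of Alvarez, Lasry and Lions (1997). Let $\ell$ be the convex envelope of $g+m|\cdot|^2/2$, and put $g_-=\ell-m|\cdot|^2/2$. This is the largest $m$-semiconvex minorant of $g$. It is $L$-Lipschitz and satisfies $g-L^2/2m\le g_-\le g$.

Suppose a $C^1$ function with gradient $p$ touches $g_-$ from below at $w$. Then $q=p+mw$ is a subgradient of $\ell$ at $w$. By superlinear growth and Carathéodory's theorem, $w$ is a convex combination $\sum a_iw_i$ of points where the corresponding supporting plane touches $g+m|\cdot|^2/2$. At these points the supersolution property gives $g(w_i)\ge F(w_i,q-mw_i)$. By Jensen's inequality,

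$$\ell(w)=\sum_i a_i\Bigl[g(w_i)+\tfrac m2|w_i|^2\Bigr]\ge F(w,p)+\tfrac m2|w|^2.$$

Thus $g_-$ is a supersolution, and comparison gives $g_-=g$. The symmetric argument shows that $-g$ is also $m$-semiconvex. Hence $g$ is $C^1$ and solves the equation classically.

Since $\lambda m<\sigma$, the function $g-c(x,\cdot)$ is strongly concave. Its unique maximizer $w=\Delta(x)$ is characterized by $x=w-\chi(\lambda\nabla g(w))$. So $\Delta$ is a bijection and $g(\Delta(x))=f(x)$. The predictor $K=C\circ\Delta^{-1}$ has utility $g$, as required. ∎

**Proof of Proposition 2.5.** We have $\mu^\star=G+t$, so $|\nabla\mu^\star|\le L$. In case 1, $\xi(w)-x=(A-\lambda I)\nabla\mu^\star(w)$, which has norm at most $\rho L$. In case 2, inequality (10) in the original units gives $|\xi(w)-x|^2\le4\lambda r$. In both cases,

$$|\mu^\star(w)-\mu(x)|\le L|\xi(w)-x|\le\eta .\qquad∎$$

**Proof of Proposition 2.6.** Let $w$ be a best response of $x$ at effort $\lambda'\in[0,\lambda]$. Lemma A.1 gives $G(w)\le f(x)$, which handles the lower endpoint.

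The first-order condition gives $x=w-\lambda'\nabla G(w)$, so $x$ lies on the segment from $w$ to $\xi(w)$. Also $f(\xi(w))=G(w)\le f(w)$. Convexity gives $\mu(x)\le\mu(w)$, which handles the upper endpoint.

Any other predictor with the stated property contains $C(w)$ at $w$, by the case of zero effort. It also preserves $C$ at effort $\lambda$, so its lower endpoint is at most $G(w)$ by Theorem 2.1. Being a closed interval, it contains $K(w)$. ∎
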